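# Lazy Cutting Planes for Quantum Convex Finite-Sum Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quantum query complexity of minimizing a regularized average of $n$ smooth convex functions on $\mathbb R^d$ with condition number $\kappa$. We give an algorithm that uses
$$\tilde O\Big(n+\min\big\{\sqrt{n\kappa},\ \sqrt d\,(n\kappa)^{1/4},\ d\sqrt n\big\}\Big)$$
component gradient queries. This improves the previous best quantum bound, whose main term is $\sqrt\kappa\,(nd)^{1/3}$, and answers a question of Zhang et al. (2024). It determines the complexity to be $\tilde\Theta(n)$ whenever $d\le\max\{\sqrt n,\,n^{3/2}/\sqrt\kappa\}$. We also show that the classical lower bound $\Omega(\sqrt{n\kappa})$ already holds in dimension $O((\kappa/n)\log n)$, for $16n\le\kappa\le n^3$. Together these results prove a polynomial quantum speedup for the problem, as large as $\tilde O(n)$ against $\Omega(n^{4/3})$.

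## 1 Introduction

Ridge regression, regularized logistic regression and many other learning problems ask for the minimizer of
$$F(x)=\frac1n\sum_{i=1}^n f_i(x)+\psi(x),\qquad x\in\mathbb R^d .$$
Here $f_i$ is the loss on the $i$-th example, assumed convex and $L$-smooth, and $\psi$ is a known $\mu$-strongly convex regularizer. Write $\kappa=L/\mu$. Accelerated variance reduction solves this problem with $\tilde O(n+\sqrt{n\kappa})$ component gradients (Allen-Zhu, 2017). No classical algorithm does better when the dimension is large (Woodworth and Srebro, 2016). A quantum computer, however, can read the examples in superposition.

**Definition 1** (Quantum finite-sum oracle; Zhang et al., 2024). A query is one application of the unitary $|x\rangle|i\rangle|y\rangle\mapsto|x\rangle|i\rangle|y+\nabla f_i(x)\rangle$ or of its inverse.

We want to know how many queries are needed to find, with probability at least $2/3$, an *$\epsilon$-minimizer*: a point $x$ with $F(x)-\min F\le\epsilon$.

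Zhang et al. (2024) introduced this question. They combined Katyusha with quantum mean estimation (Cornelissen et al., 2022; Sidford and Zhang, 2023) and obtained
$$\tilde O\Big(n+\sqrt d+\sqrt\kappa\,\big((nd)^{1/3}+n^{-2/3}d^{5/6}\big)\Big).\tag{1}$$
They also proved a lower bound of $\tilde\Omega(n+n^{3/4}\kappa^{1/4})$ for large $d$, and asked whether either bound can be improved. Senge (2026, Section 10.31.1) reports that there is no quantum speedup in sufficiently high dimension. For a single function, Augustino et al. (2026) prove a lower bound of order $\min\{\sqrt\kappa,d\}$; see also Childs (2026).

Little is known in moderate dimension. The bound (1) beats $\sqrt{n\kappa}$ only if $d<\sqrt n$. The lower bound of Woodworth and Srebro does not apply there, and classical cutting planes need only $\tilde O(nd)$ queries (Levin, 1965; Newman, 1965). To our knowledge, it was therefore open whether quantum queries help for this problem at all.

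**Contributions.** Our algorithms do not use mean estimation. We design classical methods that inspect many components but receive an unexpected answer only $\tilde O(d)$ times. Quantum search can simulate $T$ such inspections with $\tilde O(\sqrt{Td})$ queries.

- Our first method has $T=\tilde O(nd)$ and gives $\tilde O(n+d\sqrt n)$ queries (Theorem 8). On the whole range $d<\sqrt n$ this is $\tilde O(n)$, with only logarithmic dependence on $\kappa$.
- Our second method is accelerated. It has $T=\tilde O(n+\sqrt{n\kappa})$ and gives $\tilde O(n+\sqrt d\,(n\kappa)^{1/4})$ queries (Theorem 11). For $\kappa\ge n$ and $d\le\sqrt{n\kappa}$, this improves the main term of (1) by a factor of at least $\kappa^{1/6}$. It also raises the dimension up to which $\sqrt{n\kappa}$ can be beaten from $\sqrt n$ to $\sqrt{n\kappa}$.
- Since $\Omega(n)$ quantum queries are necessary, the complexity is $\tilde\Theta(n)$ for all $d\le\max\{\sqrt n,n^{3/2}/\sqrt\kappa\}$. A classical lower bound in low dimension (Theorem 13) then gives a polynomial separation.

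We do not determine the complexity for every triple $(n,d,\kappa)$. Section 6 describes the remaining range.

Several ingredients come from earlier work. Turning a decision tree with few wrong guesses into a quantum algorithm is due to Lin and Lin (2016); see also Beigi and Taghavi (2020). Searching for violated constraints is central to the algorithm of Clarkson (1995). Kalai and Vempala (2006) optimize with Gibbs measures, and Dong et al. (2022) keep separate cuts for each component. Giving each component its own averaged query point follows Lan and Zhou (2018). Our main new step is a single potential that proves the accelerated rate and also counts the unexpected answers.

**Organization.** Section 2 sets up lower models, their Gibbs measures and the quantum simulation. Section 3 gives the unaccelerated method, and Section 4 adds momentum to it. Section 5 contains the lower bounds and Section 6 concludes. All proofs are in the appendices.

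## 2 Preliminaries

**Assumptions.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient. The regularizer $\psi$ is closed and $\mu$-strongly convex, and may take the value $+\infty$. Its domain has nonempty interior (otherwise pass to the affine hull). Let $x^*$ be the minimizer and $F^*=F(x^*)$. We assume $\kappa\ge1$, and we are given $\Delta>\epsilon$ with $F(0)-F^*\le\Delta$. We count only queries and treat real arithmetic as exact. The notation $\tilde O$ hides powers of logarithms of $n,d,\kappa$ and $\Delta/\epsilon$.

For the algorithms we may also assume that every $f_i$ is $\mu$-strongly convex. Indeed, moving $\frac\mu4\|x\|^2$ from $\psi$ into each $f_i$ halves $\mu$ and replaces $\kappa$ by $2\kappa+1$. Set
$$\phi_i=f_i/n,\qquad \ell=L/n,\qquad \lambda=2+\ln\kappa,\qquad\gamma=1/64 .$$
Let $a_i^*$ be the tangent plane of $\phi_i$ at $x^*$, and let $W_i=\phi_i-a_i^*\ge0$. These functions appear only in the analysis. Optimality of $x^*$ gives, for every $x$,
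$$\psi(x)+\sum_i a_i^*(x)\ge F^*+\frac\mu2\|x-x^*\|^2,\qquad\text{and so}\qquad\sum_iW_i(x)\le F(x)-F^*.\tag{2}$$

**Values from gradients.** A cutting plane needs a function value, which the oracle does not provide. Numerical integration is accurate enough for our purposes.

**Lemma 2.** For any $i$ and any points $p,x$, one can compute with $O(\lambda)$ queries to $\nabla f_i$ a number $I_i(p,x)$ such that
$$0\le\phi_i(x)-\phi_i(p)-I_i(p,x)\le\gamma\big(W_i(x)+W_i(p)\big).$$

Our algorithms run in phases. During a phase each component has a fixed *reference point* $p_i$, and we subtract a constant from $\phi_i$ so that $\phi_i(p_i)=0$. This changes neither $x^*$ nor $W_i$. The *cut* of component $i$ at $x$ is the affine function
$$c_i[x](u)=I_i(p_i,x)+\langle\nabla\phi_i(x),u-x\rangle\le\phi_i(u).$$

**Models and checkpoints.** A *model* is a function $V=\psi+\sum_im_i$, where each $m_i\le\phi_i$ is a maximum of finitely many affine functions. Its *gap* is $\Gamma(V)=F^*-\min V\ge0$.

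**Definition 3** (Checkpoint). A checkpoint consists of reference points $p_1,\dots,p_n$ and a model $V=\psi+\sum_i\bar a_i$ with every $\bar a_i$ affine. Its *error* is $Q=\Gamma(V)+\sum_iW_i(p_i)$.

**Lemma 4.**

(a) With $n$ queries one can build a checkpoint of error at most $3\kappa^2\Delta$.

(b) Let $V$ be any model for the reference points $p_i$, and let $p'_1,\dots,p'_n$ be any points. With $O(\lambda n)$ queries one can build a checkpoint $\mathrm{Restart}(V;p'_1,\dots,p'_n)$ of error at most
$$\Gamma(V)+(1+\gamma)\sum_iW_i(p_i')+\gamma\sum_iW_i(p_i).$$

(c) If a checkpoint has error $Q$, the minimizer of its model is a $3\kappa Q$-minimizer of $F$.

It therefore suffices to design a phase that halves the error. We always run
$$P=\lceil\log_2(180\kappa^3\Delta/\epsilon)\rceil\text{ phases, the $k$-th with scale }D_k=3\kappa^2\Delta\,2^{1-k}.\tag{3}$$

**Gibbs measures.** Fix $\beta>0$. For a model $V$, let $\rho$ be the probability density proportional to $e^{-\beta V}$, and let $z$ be its mean, the *centroid*. Define
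$$\Phi(V)=-\frac1\beta\ln\int e^{-\beta V},\qquad J_i=\mathbb E_\rho\, m_i-m_i(z)\ge0,\qquad r_i=I_i(p_i,z)-m_i(z)-20J_i .$$
We define $\Phi(F)$ in the same way, so $\Phi(V)\le\Phi(F)$. The *residual* $r_i$ measures how wrong the model of component $i$ is at the centroid. It is discounted by how much that model bends where $\rho$ has its mass. Write $s_+=\max\{s,0\}$ and $[s]=\min\{s_+,1/\beta\}$.

**Lemma 5.**

(a) Every model satisfies $V(z)+20\sum_iJ_i\le\min V+20d/\beta$.

(b) Let $b$ be a maximum of finitely many affine functions, let $c$ be affine, and suppose $r\le c(z)-b(z)-10(\mathbb E_\rho b-b(z))$. Then $-\ln\mathbb E_\rho e^{-\beta(c-b)_+}\ge\beta[r]/8$.

(c) The model of a checkpoint satisfies $\Phi(F)-\Phi(V)\le3\Gamma(V)+\lambda d/\beta$.

**Lazy routines.** A *lazy routine* with horizon $T$ and rate $\omega$ keeps a classical state that determines a model. In each of $T$ steps it draws a uniform index $i$ and an independent coin with heads probability $\omega$. The step raises an *alarm* if $r_i>1/\beta$. If there is an alarm or the coin shows heads, the routine *updates* its state by a deterministic rule that uses $O(\lambda)$ queries. Otherwise the state stays the same. The *transcript* lists the states, the indices and the steps at which updates occurred.

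**Lemma 6** (Quantum simulation). Let $A$ be the number of alarms of a lazy routine, and let $\eta\in(0,1/2)$. There is a quantum procedure whose only source of error is at most $T$ searches, each of which errs with probability at most $\eta$. If the searches are replaced by error-free ones of the same cost, the procedure produces the transcript of the routine, and its expected number of queries is
$$O\Big(\lambda\big(\omega T+\sqrt{T(1+\mathbb EA)}\,\ln(1/\eta)\big)\Big).$$

The updates caused by coins are paid for additively. Counting them as wrong guesses in the theorem of Lin and Lin would put them under the square root, which is too expensive when $d<n$.

## 3 Lazy Cutting Planes

The center-of-gravity method queries all $n$ components to make one cut. Algorithm 1 makes a cut from a single component. By Lemma 5(b), a component that raises an alarm increases $\Phi$ by $\Omega(1/\beta)$. If the checkpoint has error at most $D$ and $\beta$ is of order $d/D$, Lemma 5(c) leaves room for only $O(\lambda d)$ such increases.

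The model can also be wrong because many components have small residuals, none of which raises an alarm. A cut of such a component gains a constant fraction of its residual. So it is enough to update a random component once every $d$ steps, and the coin does this.

> **Algorithm 1** (One phase of lazy cutting planes)
>
> **Input:** checkpoint $(p_i,\bar a_i)_{i\le n}$, scale $D$, failure probability $\delta$.
>
> 1. Set $\beta=100d/D$, $\ \omega=1/d$, $\ T=\lceil8(300+\lambda)nd/\delta\rceil$, and $m_i=\bar a_i$ for all $i$.
> 2. For $t=1,\dots,T$:
>    - Let $V_t$ be the current model and $z_t$ its centroid. Draw an index $i$ and a coin.
>    - If $r_i>1/\beta$ or the coin shows heads, set $m_i\leftarrow\max\{m_i,c_i[z_t]\}$.
> 3. Draw $t$ uniformly from $\{1,\dots,T\}$ and return $\mathrm{Restart}(V_t;z_t,\dots,z_t)$.

**Theorem 7** (Progress guarantee). Suppose the input checkpoint has error at most $D$. Then Algorithm 1 raises at most $8(300+\lambda)d$ alarms. With probability at least $1-\delta$, its output has error at most $D/2$.

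Running $P$ phases through Lemma 6 gives our first bound.

**Theorem 8** (Query guarantee). A quantum algorithm finds an $\epsilon$-minimizer with probability at least $2/3$ using $\tilde O(n+d\sqrt n)$ queries.

## 4 Accelerated Lazy Cutting Planes

We now shorten the horizon to $O(n+\sqrt{n\kappa})$ while keeping $\tilde O(d)$ alarms. The obstacle is that the two goals ask for different query points. A cut is guaranteed to remove mass when it is taken at the centroid, whereas accelerated methods query averages of past iterates. If these averages moved at every step, the stored gradients would become stale. Refreshing them would require updates that the Gibbs measure cannot pay for.

Algorithm 2 gives each component its own average $x_i$ and moves it only when that component is updated. The cut $a_i$ at $x_i$ then stays current. It enters the model with a small weight $\tau$:
$$m_i=(1-\tau)b_i+\tau a_i,$$
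where $b_i$ is the maximum of all affine lower bounds collected for component $i$ in this phase. Replacing $a_i$ supplies the acceleration, and enlarging $b_i$ pays for the alarms. A step without an update does no harm, because the model of that component was already accurate at the centroid.

> **Algorithm 2** (One phase of accelerated lazy cutting planes)
>
> **Input:** checkpoint $(p_i,\bar a_i)_{i\le n}$, scale $D$.
>
> 1. Set $\beta=4(60+\lambda)d/D$, $\ \tau=\min\{1/16,\sqrt{n/(8\kappa)}\}$, $\ \omega=16\tau$, and $T=\lceil96n/\tau\rceil$.
> 2. Set $a_i=b_i=\bar a_i$ and $x_i=p_i$ for all $i$.
> 3. For $t=1,\dots,T$:
>    - Let $V_t$ be the current model and $z_t$ its centroid. Draw an index $i=i_t$ and a coin.
>    - If $r_i>1/\beta$ or the coin shows heads, record $y_t=x_i$ and then set, in this order,
>    $$x_i\leftarrow(1-\tau)x_i+\tau z_t,\qquad a_i\leftarrow c_i[x_i],\qquad b_i\leftarrow\max\{b_i,a_i,c_i[z_t]\}.$$
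>    - Otherwise record $y_t=z_t$.
> 4. If $i$ was drawn at least $T/(2n)$ times, let $p_i'$ be the average of the $y_t$ with $i_t=i$. Otherwise let $p_i'=p_i$.
> 5. Choose $t\le T$ with the largest $\min V_t$ and return $\mathrm{Restart}(V_t;p_1',\dots,p_n')$.

The points $y_t$ can be read off the transcript, so step 3 is a lazy routine. We analyze it with the nonnegative potential
$$\Lambda=\Phi(F)-\Phi(V)+\sum_i\big((1-\gamma\tau)W_i(x_i)+S_i\big),\qquad S_i=\frac{\|\nabla\phi_i(x_i)-\nabla a_i\|^2}{4\ell}.$$
The term $S_i$ vanishes after the first update of component $i$.

**Lemma 9.** An update of component $i$ decreases $\Lambda$ by at least
$$\tau\Big((a_i^*-m_i)(z)+(1-\gamma)W_i(x_i)-\gamma W_i(p_i)\Big)+\frac{[r_i]}{16},$$
where all quantities are evaluated before the update.

Summed over $i$, the terms $(a_i^*-m_i)(z)$ are at least the gap, up to $O(d/\beta)$. This gives progress at rate $\tau/n$ per step. The term $[r_i]/16$ is an additional gain. It limits the number of alarms, and through the coin it compensates for the steps without an update.

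**Theorem 10** (Progress guarantee). Let $Q$ and $Q'$ be the errors of the input and output of Algorithm 2, and let $A$ be its number of alarms. Then
$$\mathbb EQ'\le\frac{Q+D}4,\qquad\mathbb EA=O\big(\lambda d\,(1+Q/D)\big).$$

**Theorem 11** (Query guarantee). Let $C=n+\sqrt{n\kappa}$. A quantum algorithm finds an $\epsilon$-minimizer with probability at least $2/3$ using
$$O\Big(P\lambda\big(n+\sqrt{C\min\{C,\lambda d\}}\,\ln(CP)\big)\Big)=\tilde O\Big(n+\min\big\{\sqrt{n\kappa},\ \sqrt d\,(n\kappa)^{1/4}\big\}\Big)$$
queries.

Choosing the better of Theorems 8 and 11 gives the bound in the abstract.

## 5 Lower Bounds

A standard reduction from majority shows that the additive $n$ is necessary in every dimension.

**Theorem 12** (Quantum lower bound). For all $d\ge1$, $\kappa\ge1$ and $\epsilon<\Delta$, finding an $\epsilon$-minimizer with probability $2/3$ requires $\Omega(n)$ quantum queries.

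For a separation we need a classical lower bound in the dimensions where our algorithms are fast.

**Theorem 13** (Classical lower bound). Let $n\ge2$, and let $M$ be an integer with
$$1\le M\le\min\Big\{\frac n2,\ \sqrt{\frac{\kappa}{16n}},\ \sqrt{\frac d{1000\ln n}}\Big\}.$$
Let $\epsilon\le\Delta/(20M)$. Every randomized classical algorithm that finds an $\epsilon$-minimizer with probability $2/3$ makes more than $nM/40$ queries in the worst case. This holds even if a query also returns the value $f_i(x)$.

The proof hides the $M$ links of a chain in $M$ random components, in the spirit of Woodworth and Srebro (2016). Every component also contains a common wall that masks the later links, a device due to Bubeck et al. (2019). The components outside the chain need no coordinates of their own, so the dimension depends on $n$ only through a logarithm.

**Corollary 14.** Let $\kappa\ge16n$, $\ \epsilon\le\Delta/\kappa$, and $63(\kappa/n)\ln n\le d\le\sqrt{n\kappa}$. Then the classical query complexity is $\tilde\Theta(\sqrt{n\kappa})$, and the quantum query complexity is $\tilde O(n+\sqrt d\,(n\kappa)^{1/4})$. If also $d\le n^{3/2}/\sqrt\kappa$, the quantum query complexity is $\tilde\Theta(n)$.

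*Proof.* The hypotheses force $\kappa\le n^3$, so Theorem 13 applies with $M=\lfloor\sqrt{\kappa/(16n)}\rfloor$. The classical upper bound is that of Allen-Zhu (2017). The quantum bounds are Theorems 11 and 12. ∎

For example, take $\kappa=n^{5/3}$, $\ d=\lceil63n^{2/3}\ln n\rceil$ and $\epsilon=\Delta/\kappa$. Classical algorithms need $\Omega(n^{4/3})$ queries and ours needs $\tilde O(n)$. The earlier bound (1) is $\tilde O(n^{25/18})$, which exceeds the classical complexity.

## 6 Conclusions

An accelerated method for convex finite sums can be arranged so that only $\tilde O(d)$ of its inspections have an unexpected outcome. This yields a quantum algorithm with $\tilde O(n+\min\{\sqrt{n\kappa},\sqrt d\,(n\kappa)^{1/4},d\sqrt n\})$ queries. The bound is optimal up to logarithms for $d\le\max\{\sqrt n,n^{3/2}/\sqrt\kappa\}$, and it separates quantum from classical query complexity by a polynomial factor.

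**Limitations:** For $\max\{\sqrt n,n^{3/2}/\sqrt\kappa\}\ll d\ll\sqrt{n\kappa}$ we have no matching lower bound in general, and the complexity may be smaller than our bound. Our results also concern queries only. The algorithms compute exact means of explicitly known log-concave densities, and the searches use coherent access to a classical table of states. We make no claim about gate complexity.

## A Proof of section 2

The standard facts used below are collected in Appendix E.

### A.1 Values from gradients

*Proof of Lemma 2.* Let $g(s)=\phi_i(p+s(x-p))$. Each value of $g'$ costs one query. Put $\zeta=1/(32\sqrt\kappa)$. Partition $[0,1]$ by the points $0$ and $\min\{\zeta(1+\gamma/2)^k,1/2\}$ for $k\ge0$, together with their reflections about $1/2$. There are $O(\lambda)$ cells. Let $I_i(p,x)$ be the left Riemann sum of $g'$.

Since $g'$ is nondecreasing, a cell $[s_0,s_1]$ contributes an error between $0$ and $(s_1-s_0)(g'(s_1)-g'(s_0))$. Except for the two end cells, $s_1-s_0\le\frac\gamma2\min\{s,1-s\}$ for every $s$ in the cell. These cells contribute at most
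$$\frac\gamma2\int_0^1\min\{s,1-s\}\,dg'(s)=\frac\gamma2\big(g(0)+g(1)-2g(\tfrac12)\big)\le\frac\gamma2\big(W_i(p)+W_i(x)\big).$$
The last step holds because subtracting the affine function $a_i^*$ does not change a second difference, and $W_i\ge0$.

The two end cells contribute at most $2\zeta^2\ell\|x-p\|^2$. Strong convexity gives $W_i(u)\ge\frac{\mu}{2n}\|u-x^*\|^2$. So this is at most $8\zeta^2\kappa(W_i(p)+W_i(x))=\frac\gamma2(W_i(p)+W_i(x))$. ∎

### A.2 Checkpoints

We first record two facts about the model $V$ of a checkpoint. Let $v$ be its minimizer, $\Gamma=\Gamma(V)$ and $R=\sum_i(\phi_i-\bar a_i)$, so that $F=V+R$. The function $R$ is nonnegative and $L$-smooth, and $\Gamma=R(x^*)+V(x^*)-V(v)$. Strong convexity of $V$ and Lemma 15 give
$$R(x^*)+\frac\mu2\|v-x^*\|^2\le\Gamma,\qquad R(x)\le2R(x^*)+L\|x-x^*\|^2.\tag{4}$$

*Proof of Lemma 4.* (a) Take $p_i=0$ and $\bar a_i(u)=\langle\nabla\phi_i(0),u\rangle$. Since $\mu\|x^*\|^2\le2\Delta$, both $\sum_iW_i(0)$ and $R(x^*)$ are at most $\frac L2\|x^*\|^2\le\kappa\Delta$. The affine function $\sum_i(\bar a_i-a_i^*)$ equals $-R(x^*)$ at $x^*$, and its gradient has norm at most $L\|x^*\|$. By (2),
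$$\Gamma\le\kappa\Delta+\frac{L^2\|x^*\|^2}{2\mu}\le\kappa\Delta+\kappa^2\Delta .$$
Hence $Q\le3\kappa^2\Delta$.

(b) Let $v$ minimize $V$. There are subgradients $g_i\in\partial m_i(v)$ with $-\sum_ig_i\in\partial\psi(v)$. Put $\bar a_i(u)=m_i(v)+\langle g_i,u-v\rangle$. Then $\bar a_i\le\phi_i$, and $\psi+\sum_i\bar a_i$ has the same minimum as $V$.

Return the points $p_i'$ and the functions $\bar a_i+I_i(p_i',p_i)$. By Lemma 2 these lie below the renormalized components $\phi_i-\phi_i(p_i')$. The new gap is
$$\Gamma(V)+\sum_i\big(\phi_i(p_i)-\phi_i(p_i')-I_i(p_i',p_i)\big)\le\Gamma(V)+\gamma\sum_i\big(W_i(p_i)+W_i(p_i')\big).$$
Adding $\sum_iW_i(p_i')$ gives the claim.

(c) By (4), $F(v)-F^*=-\Gamma+R(v)\le-\Gamma+2\Gamma+2\kappa\Gamma\le3\kappa Q$. ∎

### A.3 Gibbs measures

*Proof of Lemma 5.* (a) Jensen's inequality for $\psi$ gives $\sum_iJ_i\le\mathbb E_\rho V-V(z)$. Therefore
$$V(z)-\min V+20\sum_iJ_i\le20(\mathbb E_\rho V-\min V),$$
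and Lemma 16(b) applies.

(b) Assume $r>0$, as the claim is trivial otherwise. Let $h$ be a supporting affine function of $b$ at $z$, and let $J=\mathbb E_\rho b-b(z)$. Then $b-h$ is nonnegative with mean $J$, so it exceeds $10J$ with probability at most $1/10$. By Lemma 16(a), $c-h\ge c(z)-b(z)$ with probability at least $1/e$. Thus $c-b\ge r$ with probability at least $1/e-1/10>1/4$. It follows that
$$-\ln\mathbb E_\rho e^{-\beta(c-b)_+}\ge1-\mathbb E_\rho e^{-\beta(c-b)_+}\ge\frac{1-e^{-\beta r}}4\ge\frac{\min\{\beta r,1\}}8 .$$

(c) Let $s=1/(2\sqrt\kappa)$ and $x(u)=x^*+s(u-x^*)$. A change of variables and Jensen's inequality give
$$\Phi(F)-\Phi(V)\le\frac d\beta\ln\frac1s+\mathbb E_{u\sim\rho}\big[F(x(u))-V(u)\big].$$
By (4) and strong convexity, $\|u-x^*\|^2\le\frac4\mu(V(u)-\min V+\Gamma)$. Since $Ls^2=\mu/4$, (4) also gives
$$R(x(u))\le2R(x^*)+V(u)-\min V+\Gamma .$$
By convexity,
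$$V(x(u))-V(u)\le(1-s)\big(V(x^*)-V(u)\big)\le V(x^*)-\min V=\Gamma-R(x^*).$$
Adding the two bounds, $F(x(u))-V(u)\le3\Gamma+V(u)-\min V$. Now use Lemma 16(b) and $1+\ln(1/s)\le\lambda$. ∎

### A.4 Quantum simulation

*Proof of Lemma 6.* Draw all indices and coins in advance. Call a step a *surprise* if it raises an alarm and its coin shows tails.

Suppose the transcript is known up to some step, and consider the window of the next $w$ steps. Run the window classically as if it contained no surprise. This costs $O(\lambda)$ queries for each coin showing heads, and gives a tentative state for every step. Mark a step if it is a surprise in its tentative state. The tentative states are correct up to and including the first marked step.

Whether a step is marked can be computed reversibly with $O(\lambda)$ queries, since only $I_i(p_i,z)$ is unknown. By Lemma 17, we can find the first marked step, or learn that there is none, with $O(\lambda\sqrt w\ln(1/\eta))$ queries.

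- If there is none, accept the window and double $w$.
- Otherwise accept the steps before the marked one, perform its update, discard the rest of the window and reset $w=1$.

Start with $w=1$ and truncate windows at time $T$. Every window advances time, so there are at most $T$ searches.

The surprises divide the run into at most $A+1$ segments. In a segment of length $g$, the last window has length at most $g$. The searches in that segment therefore cost $O(\lambda\sqrt g\ln(1/\eta))$. Cauchy–Schwarz and Jensen's inequality bound the expected total by $O(\lambda\sqrt{T(1+\mathbb EA)}\ln(1/\eta))$. This also covers the updates at surprises, since $A\le T$.

Accepted steps contain $\omega T$ heads in expectation. The number of steps discarded after a surprise is at most the length of its segment. That number is determined by the draws up to the surprise, and later coins are independent of those draws. So discarded steps, counted with multiplicity, contain at most $\omega T$ heads in expectation. ∎

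## B Proof of section 3

### B.1 Progress

*Proof of Theorem 7.* Apply Lemma 5(b) with $b=m_i$ and $c=c_i[z_t]$. An update increases $\Phi$ by at least $[r_i]/8$, and $\Phi$ never decreases. By Lemma 5(c), the total increase is at most
$$3D+\lambda d/\beta=(300+\lambda)d/\beta.\tag{5}$$
Each alarm contributes at least $1/(8\beta)$, which proves the first claim.

Call step $t$ *good* if the residuals of $V_t$ satisfy $\sum_ir_i\le d/\beta$. Consider a step that is not good, and condition on the past. If some $r_i$ exceeds $1/\beta$, the expected increase of $\Phi$ is at least $1/(8n\beta)$. Otherwise it is at least $\frac\omega{8n}\sum_i(r_i)_+\ge1/(8n\beta)$. By (5), the expected number of steps that are not good is at most $8(300+\lambda)nd\le\delta T$. So the step chosen at the end is good with probability at least $1-\delta$.

At a good step, let $X=\sum_iW_i(z_t)$. Lemma 2, Lemma 5(a) and (2) give
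$$\frac d\beta\ge\sum_ir_i\ge F(z_t)-\gamma(X+D)-\min V_t-\frac{20d}\beta\ge\Gamma(V_t)+(1-\gamma)X-\gamma D-\frac{20d}\beta .$$
By Lemma 4(b), the output error is at most
$$2\big(\Gamma(V_t)+(1-\gamma)X\big)+\gamma D\le3\gamma D+\frac{42d}\beta=\Big(\frac3{64}+0.42\Big)D\le\frac D2.\qquad∎$$

### B.2 Queries

*Proof of Theorem 8.* Start from Lemma 4(a) and run the phases (3) with $\delta=1/(20P)$. Simulate each by Lemma 6 with $\eta=1/(20PT)$, and output the minimizer of the last model.

First suppose the searches are error-free. With probability at least $19/20$, phase $k$ returns error at most $D_k/2$ for every $k$. The output is then an $\epsilon$-minimizer by Lemma 4(c).

A phase whose input has error at most $D_k$ has $T=O(\lambda Pnd)$, $\ \omega T=O(\lambda Pn)$ and $A=O(\lambda d)$. So the expected total cost of such phases is $\tilde O(n+d\sqrt n)$. Stop the algorithm if it exceeds $20$ times this bound. By Markov's inequality, this lowers the success probability by at most $1/20$. Search errors lower it by at most another $1/20$. ∎

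## C Proof of section 4

### C.1 Progress

Throughout Algorithm 2 we have $a_i\le b_i\le\phi_i$. Hence $V$ is always a model and $\Lambda\ge0$.

*Proof of Lemma 9.* Drop the index $i$ and mark new values by a superscript $+$. Let $c=c_i[z]$ and $h=\tau(a^+-a)$. Since $\tau\le1/2$,
$$V^+-V=h+(1-\tau)(b^+-b)\ge h+\tfrac12(c-b)_+ .$$
By Cauchy–Schwarz,
$$\Phi(V^+)-\Phi(V)\ge-\frac1{2\beta}\ln\mathbb E_\rho e^{-2\beta h}-\frac1{2\beta}\ln\mathbb E_\rho e^{-\beta(c-b)_+}.$$
Put $r'=r-(b-m)(z)=c(z)-b(z)-20J$. Because $a$ is affine, $20J=20(1-\tau)(\mathbb E_\rho b-b(z))$, so Lemma 5(b) applies to $r'$. Applying Lemma 16(c) to the first term, we get
$$\Phi(V^+)-\Phi(V)\ge h(z)-\frac{\|\nabla h\|^2}\mu+\frac{[r']}{16}.\tag{6}$$

Let $\pi$ be the exact tangent plane of $\phi$ at $x^+$, and let $B=\phi(x)-\pi(x)\ge0$. Lemma 15 gives $\|\nabla\phi(x^+)-\nabla\phi(x)\|^2\le2\ell B$. Our choice of $\tau$ ensures $2\tau^2/\mu\le1/(4\ell)$. Therefore
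$$\frac{\|\nabla h\|^2}\mu\le\frac{2\tau^2}\mu\Big(\|\nabla\phi(x^+)-\nabla\phi(x)\|^2+\|\nabla\phi(x)-\nabla a\|^2\Big)\le\frac B2+S.\tag{7}$$

Next we bound $h(z)$. The function $\pi-a^*$ is affine and $x^+=(1-\tau)x+\tau z$, so
$$W(x^+)=(\pi-a^*)(x^+)=(1-\tau)\big(W(x)-B\big)+\tau(\pi-a^*)(z).$$
Lemma 2 gives $a^+\ge\pi-\gamma(W(x^+)+W(p))$. The definition of $m$ gives $\tau(m-a)=(1-\tau)(b-m)$. Writing $a^+-a=(a^+-\pi)+(\pi-a^*)+(a^*-m)+(m-a)$, we obtain
$$\begin{aligned}h(z)\ge{}&(1-\gamma\tau)W(x^+)-(1-\tau)W(x)+(1-\tau)B-\gamma\tau W(p)\\&+\tau(a^*-m)(z)+(1-\tau)(b-m)(z).\end{aligned}\tag{8}$$

Since $S^+=0$, the decrease of the potential is
$$\Lambda-\Lambda^+=\Phi(V^+)-\Phi(V)+(1-\gamma\tau)\big(W(x)-W(x^+)\big)+S.$$
Substituting (6)–(8) and discarding $(\frac12-\tau)B\ge0$ gives
$$\Lambda-\Lambda^+\ge\tau\Big((a^*-m)(z)+(1-\gamma)W(x)-\gamma W(p)\Big)+(1-\tau)(b-m)(z)+\frac{[r']}{16}.$$
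Finally, $(b-m)(z)\ge0$ and $[r]\le[r']+(b-m)(z)$. So the last two terms add up to at least $[r]/16$. ∎

*Proof of Theorem 10.* Let $\Lambda_t$ be the potential at the start of step $t$.

**One step.** Condition on the past and on $i=i_t$, and define
$$Y=\Lambda_t-\Lambda_{t+1}-\tau\Big((a_i^*-m_i)(z_t)+(1-\gamma)W_i(y_t)-\gamma W_i(p_i)-20J_i\Big).$$
If the step is an update, Lemma 9 gives $Y\ge[r_i]/16$. Otherwise $\Lambda_{t+1}=\Lambda_t$ and $y_t=z_t$. The expression in the large parentheses then equals
$$\phi_i(z_t)-\gamma\big(W_i(z_t)+W_i(p_i)\big)-m_i(z_t)-20J_i,$$
which is at most $r_i$ by Lemma 2. So $Y\ge-\tau(r_i)_+$ in this case.

If there is an alarm, then $Y\ge1/(16\beta)$. If there is none, then $[r_i]=(r_i)_+$, and averaging over the coin gives $\mathbb EY\ge(\omega/16-\tau)(r_i)_+=0$.

**Summation.** By (2) and Lemma 5(a),
$$\sum_i\big((a_i^*-m_i)(z_t)-20J_i\big)\ge F^*-V_t(z_t)-20\sum_iJ_i\ge\Gamma(V_t)-\frac{20d}\beta .$$
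Let $N=\tau T/n\in[96,97]$ and $\bar\Gamma=\frac1T\sum_t\Gamma(V_t)$. Average over $i$, sum over $t$, and use $\Lambda_{T+1}\ge0$ and $\sum_iW_i(p_i)\le Q$. This yields
$$N\,\mathbb E\bar\Gamma+(1-\gamma)\tau\,\mathbb E\sum_tW_{i_t}(y_t)+\frac{\mathbb EA}{16\beta}\le\Lambda_1+N\Big(\gamma Q+\frac{20d}\beta\Big).\tag{9}$$

**The initial potential.** Apply Lemma 15 to $W_i$ at $p_i$ and to $\phi_i-\bar a_i$ at $x^*$. At the start of the phase,
$$S_i\le\frac{\|\nabla\phi_i(p_i)-\nabla\phi_i(x^*)\|^2+\|\nabla\phi_i(x^*)-\nabla\bar a_i\|^2}{2\ell}\le W_i(p_i)+(\phi_i-\bar a_i)(x^*).$$
By (4), $\sum_iS_i\le Q$. With Lemma 5(c), this gives $\Lambda_1\le4Q+\lambda d/\beta$. Inequality (9) now shows that $\mathbb EA=O(\beta Q+\lambda d)$, which is the second claim.

**The output.** We have $T/n\ge1536$. By a Chernoff bound, a given index is drawn fewer than $T/(2n)$ times with probability at most $e^{-T/(8n)}\le\gamma/2$. By convexity of $W_i$,
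$$\mathbb E\sum_iW_i(p_i')\le\frac{2\tau}N\,\mathbb E\sum_tW_{i_t}(y_t)+\frac\gamma2Q .$$
The model chosen in step 5 has gap at most $\bar\Gamma$. Combine Lemma 4(b) with (9), using $2(1+\gamma)\le3(1-\gamma)$:
$$\mathbb EQ'\le\frac3N\Big(\Lambda_1+N\Big(\gamma Q+\frac{20d}\beta\Big)\Big)+2\gamma Q\le\Big(\frac18+5\gamma\Big)Q+\frac{(60+\lambda)d}\beta\le\frac Q4+\frac D4.\qquad∎$$

### C.2 Queries

*Proof of Theorem 11.* Start from Lemma 4(a) and run the phases (3) with Algorithm 2. Simulate each by Lemma 6 with $\eta=1/(20PT)$, and output the minimizer of the last model.

First suppose the searches are error-free. By Theorem 10 and induction, the input to phase $k$ has expected error at most $D_k$. By Lemma 4(c), the output has expected suboptimality at most $9\kappa^3\Delta2^{-P}\le\epsilon/20$. It is thus an $\epsilon$-minimizer with probability at least $19/20$.

In every phase $T=O(C)$, $\ \omega T=O(n)$ and $\mathbb EA=O(\min\{C,\lambda d\})$. Lemma 6, Lemma 4(b) and Jensen's inequality show that the expected number of queries satisfies the stated bound. Stopping at $20$ times that bound, and allowing search errors, each lowers the success probability by at most $1/20$.

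The second form of the bound follows because $C\le2n$ when $\kappa\le n$, and $C\le2\sqrt{n\kappa}$ otherwise. ∎

## D Proof of section 5

### D.1 Quantum lower bound

*Proof of Theorem 12.* Let $n'$ be the largest odd integer not exceeding $n$. Let $s\in\{\pm1\}^{n'}$ be promised to satisfy $\sum_is_i=\pm1$. Deciding the sign takes $\Omega(n)$ quantum queries to $s$ (Nayak and Wu, 1999).

Set $f_i(x)=-n\sqrt{2\mu\Delta}\,s_i\langle e_1,x\rangle$ for $i\le n'$, let any remaining component be zero, and take $\psi(x)=\frac\mu2\|x\|^2$. Then $F(0)=0$ and $F^*=-\Delta$. An $\epsilon$-minimizer has $F(x)<0$, so $\langle e_1,x\rangle$ has the sign of $\sum_is_i$. A gradient query can be simulated with two queries to $s$. ∎

### D.2 Classical lower bound

*Proof of Theorem 13.* Replacing $F(x)$ by $\alpha^2F(x/\alpha)$ preserves $L$ and $\mu$. We may therefore assume $\Delta=L/(2n)$.

**The instance.** Draw a uniformly random orthonormal sequence $u_1,\dots,u_M\in\mathbb R^d$. Independently, draw distinct uniformly random indices $i_1,\dots,i_M$. Put $s_0(x)=1$ and $s_j(x)=\langle u_j,x\rangle$. With $\mathbb B$ the unit ball, define
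$$H_j=\Big\{x:\ s_{j-1}(x)-s_j(x)\le\frac1{4M}\Big\},\qquad K_j=\mathrm{conv}\big(\mathbb B\cup\{Mu_1,\dots,Mu_{j-1}\}\big),\qquad K=K_{M+1}.$$
Let $f_{i_j}=\frac L2\mathrm{dist}^2(\cdot,K\cap H_j)$, and let every other component be $\frac L2\mathrm{dist}^2(\cdot,K)$. These functions are convex and $L$-smooth. Their values and gradients are determined by the projections onto the respective sets. Take $\psi(x)=\frac\mu2\|x\|^2$.

At the origin only $f_{i_1}$ is nonzero, and $u_1\in K\cap H_1$. Hence $F(0)-F^*\le\Delta$. The point $\sum_ju_j$ lies in $K$ and in every $H_j$, so $F^*\le\mu M/2\le L/(32nM)$.

Suppose the projection $\tilde x$ of $x$ onto $K$ satisfies $s_M(\tilde x)\le1/8$. Projecting onto $K$ does not increase the distance to a subset of $K$, so
$$F(x)\ge\frac L{4n}\sum_{j=1}^M\Big(s_{j-1}(\tilde x)-s_j(\tilde x)-\frac1{4M}\Big)_+^2\ge\frac L{4nM}\Big(1-\frac18-\frac14\Big)^2\ge\frac L{16nM}.\tag{10}$$
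Such a point has $F(x)-F^*\ge\Delta/(16M)>\epsilon$.

**An idealized oracle.** Fix the coins of an algorithm that makes $q\le nM/40$ queries. We run it against an oracle that keeps a level $j$, initially $1$. On a query $(i,x)$, the oracle first increases $j$ by one if $j\le M$ and $i=i_j$. It then answers using the projection $\tilde x$ of $x$ onto $K_j\cap H_l$ if $i=i_l$ for some $l<j$, and onto $K_j$ otherwise. We treat the output as one more point, which is projected onto $K_j$ without changing the level.

Condition on all the $u_k$ and on $i_1,\dots,i_{j-1}$. The indices queried from the start of level $j$ until $i_j$ is hit then form a fixed sequence, and $i_j$ is uniform on at least $n/2$ values. So level $j$ ends within $n/20$ queries with probability at most $1/10$. Reaching level $M+1$ requires this to happen for at least $M/2$ levels. By Markov's inequality, level $M+1$ is reached with probability at most $1/5$.

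**Comparison with the real oracle.** For a point handled at level $j$, write $x-\tilde x=v+w$. Here $v$ is in the normal cone of $K_j$ at $\tilde x$, and $w$ is in the normal cone of $H_l$ (or is zero if no halfspace was used). Such a decomposition exists because $H_l$ meets the interior of $\mathbb B$. We choose the one with the smallest $\|w\|$. Call the point *typical* if
$$|\langle u_k,\tilde x\rangle|\le\frac1{8M}\quad\text{and}\quad|\langle u_k,v\rangle|\le\frac{\|v\|}{8M}\qquad\text{for all }j\le k\le M .$$

Whether a given query is handled at level $j$, and its vectors $\tilde x$ and $v$ if so, depend only on the indices and on $u_1,\dots,u_{j-1}$. Given these, each $u_k$ with $k\ge j$ is uniform on the unit sphere of the orthogonal complement. The component of $\tilde x\in K_j$ in that complement has norm at most $1$. By Lemma 18, each inequality fails with probability at most
$$2\exp\Big(-\frac{d-M}{128M^2}\Big)\le2n^{-7}.$$
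There are at most $2M(q+1)\le n^3/2$ inequalities. So all points are typical except with probability $n^{-4}\le1/16$.

Consider a typical point. Since $\mathbb B\subseteq K_j$, we have $\langle v,\tilde x\rangle\ge\|v\|\ge\langle v,Mu_k\rangle$ for all $k\ge j$. So $v$ is also normal to $K$ at $\tilde x$, and replacing $K_j$ by $K$ does not change the projection. Moreover $\tilde x\in H_k$ for every $k>j$. Hence the real oracle gives the same answer, whichever component was queried.

With probability at least $1-1/5-1/16>1/3$, the real and idealized runs therefore coincide and end at a level $j\le M$ with a typical output. Then $s_M(\tilde x)\le1/8$, and (10) shows that the algorithm fails. Averaging over its coins, there is an instance on which it succeeds with probability less than $2/3$. ∎

## E Technical Lemmas

**Lemma 15.** If $g\ge0$ is $\ell$-smooth on $\mathbb R^d$, then $\|\nabla g(x)\|^2\le2\ell g(x)$ and $g(y)\le2g(x)+\ell\|y-x\|^2$ for all $x,y$.

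*Proof.* Smoothness gives $g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\frac\ell2\|y-x\|^2$. Taking $y=x-\nabla g(x)/\ell$ proves the first claim. Bounding the inner product by $\|\nabla g(x)\|^2/(2\ell)+\frac\ell2\|y-x\|^2$ proves the second. ∎

**Lemma 16.** Let $V$ be a model with Gibbs measure $\rho$ and centroid $z$, and let $u\sim\rho$.

(a) For every affine $h$, $\ \Pr[h(u)\ge h(z)]\ge1/e$.

(b) $\mathbb EV(u)\le\min V+d/\beta$.

(c) For every $\theta\in\mathbb R^d$, $\ \ln\mathbb Ee^{\langle\theta,u-z\rangle}\le\|\theta\|^2/(2\beta\mu)$.

*Proof.* Part (a) is Grünbaum's inequality for log-concave densities (Lovász and Vempala, 2007, Lemma 5.12).

Part (b) is the usual extension of a bound of Kalai and Vempala (2006). Translate so that $\min V=V(0)=0$, and let $Z=\int e^{-\beta V}$. For $s\in(0,1)$, convexity and Jensen's inequality give
$$Z=s^d\int e^{-\beta V(su)}\,du\ge s^d\int e^{-\beta sV(u)}\,du\ge s^dZe^{\beta(1-s)\mathbb EV}.$$
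So $\beta\,\mathbb EV\le d\ln(1/s)/(1-s)$, and we let $s\to1$.

For (c), the left side and its gradient vanish at $\theta=0$. Its Hessian is the covariance of the density proportional to $e^{-\beta V(u)+\langle\theta,u\rangle}$. This density is $\beta\mu$-strongly log-concave, so its covariance is at most $I/(\beta\mu)$ (Brascamp and Lieb, 1976). ∎

**Lemma 17** (Dürr and Høyer, 1996). Given quantum access to a predicate on $\{1,\dots,w\}$, one can find the smallest element satisfying it, or report that there is none, with error probability at most $\eta<1/2$ using $O(\sqrt w\ln(1/\eta))$ evaluations.

**Lemma 18** (Ball, 1997). If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $\|x\|\le1$, then $\Pr[|\langle u,x\rangle|>t]\le2e^{-kt^2/2}$ for all $t>0$.
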